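\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}

\title{The Cost of Buying Carbon Allowances Only at Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the emission control model of Chen, Dong, Huang and Liang when the company may buy allowances only on the dates of a deterministic auction calendar. Both volatilities are positive, and the drift $\mu$ of the price exceeds the discount rate $r$. For evenly spaced auctions with period $h$, and an initial state that calls for no immediate purchase, we prove that the restriction costs the same, up to $o(h)$, as multiplying the allowance price by $e^{(\mu-r)h/4}$. We then optimize over all calendars with $N$ periods. The least loss is asymptotic to $\kappa(\mu-r)N^{-1}(\int_0^T\sqrt f\,dt)^2$, where $f$ is the rate of expected discounted spending under continuous trading. The dates of every asymptotically optimal calendar are distributed in proportion to $\sqrt f$. The constant $\kappa$ does not depend on the parameters. We show that $1/6\le\kappa\le1/4$, but do not determine it.
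\end{abstract}

\section{Introduction}

Emissions trading has become a central instrument of climate policy. Large systems, such as those of the European Union and California, issue allowances at auctions whose dates are announced in advance. A regulated company must therefore decide how much to abate and when to buy, while both its emissions and the allowance price are uncertain.

Huang et al.\ \cite{HLD} model a company that abates continuously and buys allowances at a prescribed time. Chen et al.\ \cite{CDHL} allow purchases at any time. They obtain a singular control problem with two state variables and prove existence and uniqueness for its variational inequality. The passage from one model to the other suggests a question that \cite{CDHL} does not raise. How much is the freedom to buy at any time worth? And if only $N$ auction dates are available, where should they be placed?

Related questions have been studied for optimal stopping. Chernoff \cite{Ch} finds the shift of a stopping boundary caused by a uniform time grid. Dupuis and Wang \cite{DW} prove a first-order expansion of the value for perpetual one-dimensional problems on such a grid. Howison \cite{Ho} derives corrections for Bermudan options by formal matched asymptotics. For singular control, Wang \cite{Wa} treats a one-dimensional problem with interventions at Poisson times, and Keppo et al.\ \cite{KRS} compute numerically the loss caused by periodic dividend dates. For general control problems with piecewise constant policies, Jakobsen et al.\ \cite{JPR} give an error bound of order $h^{1/4}$. We know of no earlier proof of the leading term for a singular control problem with a moving free surface, and of no asymptotic optimization over all deterministic calendars.

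In this paper we give both for the model of \cite{CDHL}, under its standing assumptions that all parameters are positive and $\rho:=\mu-r>0$. Let $p(x,s)$ be the least cost under continuous trading, where $x$ is the initial excess of emissions over allowances and $s$ is the initial price. Let $p^\pi$ be the least cost under a calendar $\pi$. If the dates are evenly spaced with period $h$ and no immediate purchase is optimal, then
\[
p^\pi(x,s)=p\big(x,se^{\rho h/4}\big)+o(h)
\]
(Theorem \ref{thm:quarter}). The equivalent surcharge is a quarter of one period's excess price growth, whatever the volatilities and the abatement cost. For every initial state we also prove
\[
\inf_{\pi\text{ with at most $N$ periods}}p^\pi-p\sim\frac{\kappa\rho}{N}\Big(\int_0^T\sqrt{f(t)}\,dt\Big)^2,\qquad \frac16\le\kappa\le\frac14,
\]
where $f$ is the rate of expected discounted spending under continuous trading. Asymptotically optimal dates must have limiting density proportional to $\sqrt f$ (Theorem \ref{thm:opt}). The proofs require regularity of the free boundary and the existence of an optimal strategy. The latter is a hypothesis of the verification theorem in \cite{CDHL}, and we establish both.

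The number $1/4$ is not itself new. It is the variance of the limiting overshoot of a Gaussian random walk (see Siegmund \cite{Si}), and it appears in \cite{DW} as $\Theta-\Gamma^2$, where it is estimated by simulation. Our regularity argument adapts the directional monotonicity method for obstacle problems \cite{Ca,PSU}. The optimization over calendars follows the pattern of Zador's theorem in quantization \cite{GL}.

Section \ref{sec:pre} sets up the two control problems. Section \ref{sec:fb} studies the free boundary and the optimal strategy, and Section \ref{sec:layer} analyzes a model problem for the boundary layer. Section \ref{sec:cost} computes the cost of a calendar, and Section \ref{sec:opt} minimizes it.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}
Let $W,Z$ be independent Brownian motions under $\mathbb P$, with their usual filtration. Let $\mu,r,\sigma,\nu,m,T$ be positive, with $\rho=\mu-r>0$. A strategy consists of a progressively measurable abatement rate $a\ge0$ and an adapted, right-continuous, nondecreasing cumulative purchase $b$, with $b_{0-}=0$. The price and the excess emissions are
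\[
S_t=se^{(\mu-\sigma^2/2)t+\sigma W_t},\qquad X_t=x+\nu Z_t-\int_0^ta_\theta\,d\theta-b_t .
\]
The value under continuous trading is
\[
p(x,s)=\inf_{a,b}\E^{\mathbb P}\Big[e^{-rT}S_TX_T^++\int_{[0,T]}e^{-rt}S_t\,db_t+\int_0^Te^{-rt}\frac m2a_t^2\,dt\Big].
\]
A \emph{calendar} with $N$ periods is a deterministic set $\pi=\{0=t_0<\dots<t_N=T\}$, and $|\pi|$ is its longest period. We define $p^\pi$ by the same infimum, with $b$ allowed to increase only on $\pi$. Thus the company is a price taker at each auction, and abatement remains unrestricted.

From now on $\E$ refers to the measure with density $e^{-\mu T}S_T/s$. Under it, $Y=\log S$ is a Brownian motion with drift $\mu+\sigma^2/2$ and volatility $\sigma$, independent of $Z$. The cost of a strategy is
\[
s\,\E\Big[e^{\rho T}X_T^++\int_{[0,T]}e^{\rho t}db_t+\int_0^Te^{\rho t}\frac m2e^{-Y_t}a_t^2\,dt\Big].
\]

\textbf{Notation.} Time runs forward, so it is reversed relative to \cite[Section 3]{CDHL}. We write $\cW=\bigcap_{k>1}W^{2,1}_{k,\mathrm{loc}}$. Functions in $\cW$ have continuous spatial gradients and are locally H\"older in $t$ with every exponent below $1$. We set
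\[
\cG=\partial_t+\frac{\nu^2}2\partial_{xx}+\frac{\sigma^2}2\partial_{yy}+\Big(\mu+\frac{\sigma^2}2\Big)\partial_y,\qquad
\cN[g]=\cG g+\rho g-\frac{e^y}{m}gg_x .
\]
For $\phi=g_1-g_2$ we have
\begin{equation}\label{eq:diff}
\cN[g_1]-\cN[g_2]=\cG\phi-\frac{e^y}mg_2\phi_x+\Big(\rho-\frac{e^y}m\partial_xg_1\Big)\phi .
\end{equation}

\subsection{HJB Variational Inequality}
We use the following result of \cite[Section 3]{CDHL}, applied with horizon $T+1$. There is $v\in\cW$ on $\R^2\times(-1,T)$ such that
\begin{gather*}
\min\{\cN[v],1-v\}=0\ \text{ a.e.},\qquad v_x\ge0,\qquad 0\le v\le\bar v:=e^{x+(\rho+\nu^2/2)(T-t)},\\
v=1\ \text{ for }x\ge C(1+e^y),\qquad v\to\1_{\{x>0\}}\ \text{ as $t\to T$, locally uniformly in }\{x\ne0\}.
\end{gather*}
The free boundary $\ell(y,t)=\min\{x:v(x,y,t)=1\}$ is therefore finite and bounded below, and $\cN[v]=\rho\1_{\{x\ge\ell\}}$ a.e. Put $u=\int_{-\infty}^xv(z,y,t)\,dz$. Since $v\le\bar v$, we may integrate the equation in the sense of distributions and obtain
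\begin{equation}\label{eq:u}
\cG u+\rho u-\frac{e^y}{2m}u_x^2=\rho(x-\ell)^+ .
\end{equation}
Moreover $0\le u\le C+x^+$, and $u$ is continuous up to $T$ with $u(\cdot,T)=x^+$.

\subsection{Basic Properties of the Auction Problem}
\begin{lemma}\label{lem:auction}
For every calendar there is a function $v^\pi$, nondecreasing in $x$, that is a smooth solution of $\cN[v^\pi]=0$ between dates and satisfies
\[
v^\pi(\cdot,T)=\1_{\{x>0\}},\qquad v^\pi(\cdot,t_i)=\min\{v^\pi(\cdot,t_i+),1\}\quad(0\le i<N).
\]
These values are attained from the left, away from $x=0$ in the case of $T$. Moreover,
\begin{equation}\label{eq:sandwich}
v\le v^\pi\le e^{\rho|\pi|}v,
\end{equation}
and $p^\pi(x,s)=su^\pi(x,\log s,0)$, where $u^\pi=\int_{-\infty}^xv^\pi(z,y,t)\,dz$.
\end{lemma}

\begin{proof}
We work backward over the periods. On $[t_{i-1},t_i)$, truncate the coefficient $e^y$ and mollify the terminal data. The resulting viscous conservation law has a smooth solution. By comparison, it is nondecreasing in $x$ and lies between $0$ and $e^{\rho(t_i-t)}$. Interior estimates give a limit $v^\pi$, and local barriers show that it attains the data at their points of continuity.

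Let $\Theta=e^{\rho|\pi|}$, so that $v^\pi\le\Theta$. Take $(g_1,g_2)$ to be $(v,v^\pi)$ or $(v^\pi,\Theta v)$. In both cases $\cN[g_1]\ge\cN[g_2]$ on $\{\phi>0\}$. Indeed, in the second case $v<1$ on that set, so that $\cN[\Theta v]=-\Theta(\Theta-1)e^yvv_x/m\le0$. By \eqref{eq:diff},
\[
\cG\phi-\frac{e^y}mg_2\phi_x+\rho\phi\ge0\quad\text{on }\{\phi>0\}.
\]
Apply the It\^o--Krylov formula along $dX=-e^Yg_2\,dt/m+\nu\,dZ$, up to the exit from this set or the end of the period. The function $\phi$ is bounded, and by Girsanov's theorem the law of $X_T$ has no atom. Hence $\phi\le0$ propagates backward through each period. It is clearly preserved at the dates, which proves \eqref{eq:sandwich}.

Integration in $x$ gives $\cG u^\pi+\rho u^\pi=e^y(v^\pi)^2/(2m)$ between dates, and
\[
u^\pi(x,y,t_i)=\min_{\delta\ge0}\{\delta+u^\pi(x-\delta,y,t_i+)\}.
\]
We have $0\le u^\pi\le C(1+x^+)$, and $X_t\le x+\nu Z_t$ for every strategy. So It\^o's formula, localization and dominated convergence show that every strategy for $\pi$ costs at least $su^\pi$. Equality holds for the feedback $a=e^Yv^\pi/m$ with the minimizing purchase $\delta$ at each date.
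\end{proof}

\section{The Free Boundary and the Optimal Strategy}\label{sec:fb}

\subsection{Regularity of the Free Boundary}
Let $w=1-v$, $\Omega=\{w>0\}$ and $\cK=\cG-e^yv\,\partial_x/m$. Then
\begin{equation}\label{eq:w}
\cK w=\rho v\1_\Omega\quad\text{a.e.}
\end{equation}
In $\Omega$ the function $v$ is smooth, and $v_x\ge0$ solves a linear parabolic equation. Each time slice of $\Omega$ is connected, and $v$ is not constant in $x$ on it. The strong maximum principle therefore gives $w_x<0$ in $\Omega$. Outside $\Omega$, both $w$ and its spatial gradient vanish.

For a point $P=(x_P,y_P,t_P)$ put
\[
Q_R(P)=\{(x-x_P)^2+(y-y_P)^2\le R^2,\ t_P\le t\le t_P+R^2\}.
\]

\begin{lemma}\label{lem:nondeg}
Let $y_P$ range over a bounded set. There is $c_0>0$ with the following property for all $R\le1$. If $\phi$ is continuous on $Q_R(P)$, $\phi(P)>0$, and $\phi\in\cW$ with $\cK\phi\ge\rho/4$ on $\{\phi>0\}$, then $\max_{Q_R(P)}\phi\ge c_0R^2$.
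\end{lemma}

\begin{proof}
Let $\psi=(x-x_P)^2+(y-y_P)^2+t-t_P$, and choose $c_0$ with $c_0\cK\psi\le\rho/4$. The function $\phi-c_0\psi$ is positive at $P$ and is a subsolution where it is positive. So it is positive somewhere on the lateral or final boundary, where $\psi\ge R^2$.
\end{proof}

\begin{lemma}\label{lem:lip}
Locally in $\R\times(-1,T)$,
\begin{equation}\label{eq:lip}
|\ell(y,t)-\ell(y',t')|\le A\big(|y-y'|+|t-t'|^{3/4}\big).
\end{equation}
Moreover, $\limsup_{(y,t)\to(y_0,T)}\ell(y,t)\le0$ for every $y_0$.
\end{lemma}

\begin{proof}
Fix a free boundary point $P_0$. For $A,\delta>0$, $|h_1|\le\delta$ and $|h_2|\le\delta^{4/3}$, set
\[
\hat w=w(x-A\delta,y+h_1,t+h_2),\qquad \phi=w+(w-\hat w)/\delta .
\]
Then $\{\phi>0\}\subset\Omega$. Subtracting the translate of \eqref{eq:w}, we find on this set, near $P_0$ and for small $\delta$,
\[
\cK\phi\ge\rho v-C\big(|w-\hat w|/\delta+|\hat w_x|\big),
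\]
with $C$ independent of $A$. Choose $\eta>0$ with $\rho(1-\eta)-3C\eta\ge\rho/4$, and a compact neighborhood $U$ of $P_0$ on which $w+|w_x|\le\eta$. Choose $R$ and a smaller neighborhood $U'$ such that $Q_R(P)\subset U$ for $P\in U'$.

As $\delta\to0$ we have $\phi\le w+|w_y|+Aw_x+o(1)$ uniformly on $U$. By Dini's theorem, $(w+|w_y|+Aw_x)^+\to0$ uniformly on $U$ as $A\to\infty$. So we can fix $A$ such that, for all small $\delta$,
\[
\phi<\min\{\eta,c_0R^2\},\qquad|\hat w_x|\le2\eta\qquad\text{on }U.
\]
Where $\phi>0$ we then have $|w-\hat w|/\delta=|\phi-w|\le\eta$, and hence $\cK\phi\ge\rho/4$. Lemma \ref{lem:nondeg} gives $\phi\le0$ on $U'$. In particular,
\begin{equation}\label{eq:cone}
w(x,y,t)\le w(x-A\delta,y+h_1,t+h_2)\quad\text{on }U'.
\end{equation}
This yields \eqref{eq:lip}, first when one of the two points lies under $P_0$, and then for all nearby pairs.

Now let $x_0>0$. Near $(x_0,y_0,T)$ the function $w$ extends continuously by zero to $t\ge T$. Fix a small $R$. Then $\max_{Q_R(P)}w\to0$ as $P\to(x_0,y_0,T)$, so Lemma \ref{lem:nondeg} forces $w(P)=0$ for $P$ close to this point. This proves the last assertion.
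\end{proof}

We use the classification of global solutions in the plane \cite{Sa,EFW}. Suppose that $U\ge0$, $U\not\equiv0$, $\Delta U=\1_{\{U>0\}}$ in $\R^2$, and $\{U=0\}$ has interior points. Then $\{U=0\}$ is a half-plane, a strip, or a convex region bounded by an ellipse or a parabola. If it contains a sector, it is thus a half-plane, and $U$ is half the squared distance to it.

\begin{lemma}\label{lem:blow}
The derivative $\ell_y$ exists and is continuous. Put $\Sigma=(\nu^2+\sigma^2\ell_y^2)^{1/2}$. Let free boundary points $P_k$ converge to $P_0$, with $-1<t_{P_0}<T$, and let $R_k\to0$. Then, locally uniformly,
\[
w_k:=R_k^{-2}w\big(P_k+(R_kx,R_ky,R_k^2t)\big)\longrightarrow\rho\,\Sigma^{-2}\big((\alpha y-x)^+\big)^2,
\]
where $\alpha=\ell_y$ and $\Sigma$ are evaluated at $(y_{P_0},t_{P_0})$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $P$ be a free boundary point near $P_0$ and let $R$ be small. By \eqref{eq:lip}, $w$ vanishes at a point with time $t_P-2R^2$ and within spatial distance $R$ of $P$. Since $w\ge0$ and $|\cK w|\le\rho$, the Krylov--Safonov Harnack inequality gives $w\le CR^2$ within spatial distance $R$ and time distance $R^2$ of $P$.

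Interior estimates now give a subsequence of $w_k$ that converges locally uniformly, with spatial gradients, to some $w_\infty\ge0$ in $\cW$. It satisfies
\[
\Big(\partial_t+\frac{\nu^2}2\partial_{xx}+\frac{\sigma^2}2\partial_{yy}\Big)w_\infty=\rho\1_{\{w_\infty>0\}}.
\]
Rescale \eqref{eq:cone}. Since $R_k^2=o(R_k^{4/3})$, the limiting inequality holds for all $\delta>0$, all $|h_1|\le\delta$ and all $h_2\in\R$. Hence $w_\infty$ is independent of $t$ and vanishes on $\{x\ge A|y|\}$. Lemma \ref{lem:nondeg}, applied to $w$ at points of $\Omega$ tending to $P_k$, shows that $w_\infty$ does not vanish identically near the origin. By the classification, $w_\infty$ has the stated form for some slope $\alpha$, with $\Sigma^2=\nu^2+\sigma^2\alpha^2$.

\textbf{Step 2.} First take $P_k=P_0$, and let $\alpha$ be the slope of one such limit. For $\eta>0$ let $e=\pm(\alpha,1)+(\eta,0)$. Then $\partial_ew_\infty=-2\eta\rho\Sigma^{-2}(\alpha y-x)^+$, so $w_\infty+M\partial_ew_\infty\le0$ on $\{|x|,|y|\le2\}$ for some $M$. Consequently
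\[
\phi=w+MR_k\partial_ew\le o(R_k^2)
\]
within spatial distance $2R_k$ and time distance $2R_k^2$ of $P_0$. We have $\{\phi>0\}\subset\Omega$. Differentiating \eqref{eq:w} in $\Omega$ gives $\cK\phi\ge\rho v-CMR_k\ge\rho/4$ there for large $k$. By Lemma \ref{lem:nondeg}, $\phi\le0$ near $P_0$, and so $\partial_ew\le0$ near $P_0$ for both choices of $e$.

Thus all difference quotients of $\ell$ in $y$ near $(y_{P_0},t_{P_0})$ lie in $[\alpha-\eta,\alpha+\eta]$. Since $\eta$ and $P_0$ are arbitrary, $\ell_y$ exists and is continuous. Finally, a limit with general centers $P_k$ inherits the inequalities $\partial_ew_\infty\le0$ for every $\eta$, so its slope is $\alpha$.
\end{proof}

\subsection{The Optimal Strategy}
Fix $(x,s)$ and put $y=\log s$. Consider the reflected process
\[
X^*_t=\xi_t-b^*_t,\qquad \xi_t=x+\nu Z_t-\int_0^ta^*_\theta\,d\theta,\qquad
b^*_t=\sup_{\theta\le t}\big(\xi_\theta-\ell(Y_\theta,\theta)\big)^+,
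\]
where $a_t^*=e^{Y_t}v(X_t^*,Y_t,t)/m$. The barrier is continuous, and $v$ is bounded and locally Lipschitz in $x$. So Picard iteration gives a unique adapted solution on $[0,T)$. Since $b^*\le\sup_{t\le T}(x+\nu Z_t+C)^+$, it extends continuously to $T$. Define the \emph{spending measure} on $(0,T)$ by
\[
\mathcal E(I)=\E^{\mathbb P}\int_Ie^{-rt}S_t\,db_t^*=s\,\E\int_Ie^{\rho t}db^*_t .
\]

\begin{theorem}\label{thm:control}
The strategy $(a^*,b^*)$ is optimal, $p(x,s)=su(x,y,0)$, and $X_T^*\le0$ almost surely. The measure $\mathcal E$ has a density $f\in L^1(0,T)$, and
\begin{equation}\label{eq:envelope}
\int_0^Tf\,dt=s\,\partial_sp(x,s)-s\big(x-\ell(y,0)\big)^+>0 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:u}, \eqref{eq:lip} and Schauder theory, $u\in C^{2,1}$ for $t<T$. The right side of \eqref{eq:u} is nonnegative and $u_x\le1$. As in Lemma \ref{lem:auction}, It\^o's formula shows that every strategy costs at least $su$. Equality holds for $(a^*,b^*)$, because $X^*\le\ell$ and purchases occur only where $u_x=1$. Lemma \ref{lem:lip} gives $X_T^*\le0$.

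Using the same strategy with initial price $\Theta s$, we obtain for every $\Theta>0$
\[
p(x,\Theta s)\le p(x,s)+(\Theta-1)\big(sb_0^*+\mathcal E((0,T))\big).
\]
Since $p$ is differentiable in $s$, this gives the value of $\mathcal E((0,T))$ in \eqref{eq:envelope}. By Girsanov's theorem, applied conditionally on $Y$, the law of $(\xi/\nu,Y/\sigma)$ is equivalent to that of planar Brownian motion. Hence $b_T^*>b_0^*$ with positive probability, and $\mathcal E\ne0$.

It remains to prove absolute continuity. For a Borel set $I\subset(0,T)$,
\[
\int_Idb^*_t=\int_{b_0^*}^\infty\1_{\{\tau_z\in I\}}\,dz,
\]
where $\tau_z$ is the exit time of $(\xi_t-z,Y_t,t)$ from $\Omega$. By the equivalence of laws, it suffices to show that Brownian motion exits $\Omega$ at a time in a given null set with probability zero.

We use the theorem of Lewis and Murray \cite{LM}. It states that the caloric measure of a domain $\{x<\psi(y,t)\}$ is absolutely continuous with respect to $dy\,dt$ if $\psi$ is compactly supported and Lipschitz in $y$, and its half-order time derivative lies in parabolic BMO. By \eqref{eq:lip}, the product of $\ell$ with a smooth cutoff satisfies these conditions, since its half-order time derivative is bounded. Cover the free boundary by countably many open sets in which $\Omega$ coincides with such a domain. A path that exits $\Omega$ in one of these sets stays in that set from some rational time until its exit. The Markov property at rational times completes the proof.
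\end{proof}

\section{The Boundary Layer Problem}\label{sec:layer}
Let $\Pi\subset\R$ be a locally finite set that meets every closed interval of length $\Gamma$. We say that $\Pi$ has gaps at most $\Gamma$, and call its points dates. For a standard Brownian motion $B$ with $B_t=z$, put
\[
V_\Pi(z,t)=\inf_\tau\E\Big[\int_t^\tau\1_{\{B_\theta\le0\}}d\theta+(B_\tau^+)^2\Big],
\]
where $\tau$ ranges over finite stopping times with values in $\Pi\cap[t,\infty)$. The two terms are the costs of buying too late and too early.

For $R>0$ and a random variable $H$ with values in $[0,2\Gamma]$, we also put
\[
V_\Pi^{R,H}(z,t)=\inf_\tau\E\Big[\int_t^{\tau\wedge(t+R)}\1_{\{B_\theta\le0\}}d\theta+\big((B_\tau^+)^2\wedge2\Gamma\big)\1_{\{\tau<t+R\}}+H\1_{\{\tau\ge t+R\}}\Big].
\]
Here any filtration in which $B$ is a Brownian motion is allowed.

\begin{lemma}\label{lem:model}
\begin{enumerate}
\item[(a)] We have $0\le V_\Pi\le\Gamma$, and $(\partial_t+\frac12\partial_{zz})V_\Pi=0$ in $\{z>\sqrt\Gamma\}$. In $\{z\ge2\sqrt\Gamma\}$, the function $V_\Pi$ is Lipschitz with a constant that depends only on $\Gamma$.
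\item[(b)] For $z\le K$, both $V_\Pi$ and $V_\Pi^{R,H}$ lie in $[V_\Pi^{R,0},V_\Pi^{R,0}+\omega(R)]$. Here $\omega$ depends only on $K$ and $\Gamma$, and $\omega(R)\to0$ as $R\to\infty$.
\item[(c)] If $\Pi$ is periodic, the mean of $V_\Pi(z,\cdot)$ over a period is the same number $c(\Pi)$ for all $z>\sqrt\Gamma$. As $z\to\infty$, $V_\Pi-c(\Pi)$ and $\partial_zV_\Pi$ decay exponentially, uniformly in $t$. Also $c(h\Pi+t)=h\,c(\Pi)$ for $h>0$ and $t\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Wait until $B\le0$, and then stop at the first strictly later date. For a start in $(-\infty,0]$, the mean of $(B^+)^2$ equals the mean time spent in $(0,\infty)$. So this rule costs the mean waiting time for that date, which is at most $\Gamma$. Hence it is never optimal to stop above $\sqrt\Gamma$, and dynamic programming gives the heat equation there. The Lipschitz bound is an interior estimate.

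(b) The value $V^{R,0}_\Pi$ is computed by a finite backward induction. It does not depend on the filtration, and it depends only on $\Pi\cap[t,t+R)$. If $\tau$ is optimal for it, then
\[
0\le V_\Pi^{R,H}-V_\Pi^{R,0}\le2\Gamma\Pr(\tau\ge t+R).
\]
Since $V_\Pi^{R,0}\le\Gamma$, Markov's inequality gives
\[
\Pr(\tau\ge t+R)\le\frac{\Gamma}{\sqrt R}+\Pr\Big(\int_t^{t+R}\1_{\{B_\theta\le0\}}d\theta\le\sqrt R\ \Big|\ B_t=K\Big).
\]
The right side tends to zero by Brownian scaling. Finally, $V_\Pi=V_\Pi^{R,H}$ for $H=V_\Pi(B_{t+R},t+R)$. The cap $2\Gamma$ has no effect here, because continuing costs at most $\Gamma$.

(c) Expand the bounded periodic solution of the heat equation in a Fourier series in $t$. The last identity follows from Brownian scaling.
\end{proof}

\begin{lemma}\label{lem:quarter}
$c(\Z)=1/4$.
\end{lemma}

\begin{proof}
Let $c=c(\Z)$, let $\varphi$ be the standard normal density, and set
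\[
F(z)=(z^+)^2-V_\Z(z,0),\qquad G=\varphi*F-1 .
\]
Dynamic programming and It\^o's formula for $(B^+)^2$ give $F=G^+$. Thus $F$ is locally Lipschitz. It vanishes for $z\le0$. For large $z$ we have $G=F$, and $F=z^2-c$ and $F'=2z$ up to exponentially small errors.

For large $R$ put
\[
J_1=\int_{-\infty}^RF\,(\varphi*F')\,dz,\qquad J_2=\int_{-\infty}^RF'\,(\varphi*F)\,dz .
\]
Then $2J_1=2\int_{-\infty}^RG^+G'\,dz=F(R)^2$, and integration by parts gives $J_1+J_2=F(R)(F(R)+1)$. Hence
\[
J_1-J_2=-F(R)=-R^2+c+o(1).
\]
On the other hand, $\varphi$ is even, so the region $\{z,z'<R\}$ cancels from the double integral for $J_1-J_2$. This leaves
\begin{align*}
J_1-J_2&=\iint_{z<R<z'}\varphi(z'-z)\big[F(z)F'(z')-F'(z)F(z')\big]\,dz\,dz'\\
&=-2\iint_{z<R<z'}\varphi(z'-z)(z'-z)(zz'+c)\,dz\,dz'+o(1)\\
&=-2\int_0^\infty\varphi(\delta)\Big[(R^2+c)\delta^2-\frac{\delta^4}6\Big]d\delta+o(1)=-R^2-c+\frac12+o(1).
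\end{align*}
Comparing the two expressions gives $c=1/4$.
\end{proof}

Define the universal constant
\begin{equation}\label{eq:kappa}
\kappa=\inf\Big\{\frac n\Lambda\,c(\Pi):\ \Pi\text{ has period $\Lambda$ and $n$ dates per period}\Big\}.
\end{equation}

\begin{lemma}\label{lem:kappa}
$1/6\le\kappa\le1/4$.
\end{lemma}

\begin{proof}
The upper bound is Lemma \ref{lem:quarter}. For the lower bound, let $\Pi$ be periodic, $z>\sqrt\Gamma$ and $\beta>0$. Let $\tau_0$ be the hitting time of $0$, and let $g(t)$ be the time from $t$ to the next date.

On $\{\tau\ge\tau_0\}$ we have $\tau\ge\tau_0+g(\tau_0)$, so the conditional mean of the running cost is at least $g(\tau_0)/2$. On $\{\tau<\tau_0\}$ the cost is $B_\tau^2\ge\beta-(\beta-B_\tau^2)^+$. Therefore
\[
V_\Pi(z,t)\ge\E\min\{g(\tau_0)/2,\beta\}-\sum_{\theta\in\Pi,\ \theta\ge t}\E\big[(\beta-B_\theta^2)^+;\ \theta<\tau_0\big].
\]
Average over $t$ in one period. Then $\tau_0$ is uniform modulo $\Lambda$. Since $\int_0^\infty(\beta-\theta/2)^+d\theta=\beta^2$, the first term has mean at least $\beta-n\beta^2/\Lambda$. Brownian motion killed at $0$ has Green function $2(z\wedge z')$, so the sum has mean
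\[
\frac n\Lambda\int_0^\infty2(z\wedge z')(\beta-z'^2)^+dz'\le\frac{n\beta^2}{2\Lambda}.
\]
Thus $c(\Pi)\ge\beta-3n\beta^2/(2\Lambda)$. The choice $\beta=\Lambda/(3n)$ gives $c(\Pi)\ge\Lambda/(6n)$.
\end{proof}

\section{The Cost of a Calendar}\label{sec:cost}
In this section $\pi_N$ is any sequence of calendars with $|\pi_N|\le\Gamma/N$. Let $\Pi_N$ be the set $N\pi_N$, continued outside $[0,NT]$ with gaps $\Gamma$. We say that the sequence has \emph{effective delay} $\gamma\in L^\infty(0,T)$ if
\[
V_{\Pi_N}(z,N\,\cdot)\to\gamma\quad\text{weakly-$*$ in $L^\infty(0,T)$, for every }z\ge2\sqrt\Gamma .
\]
Some subsequence always has an effective delay. Indeed, the Lipschitz bound of Lemma \ref{lem:model}(a) gives a subsequence that converges for all such $z$. The functions $V_{\Pi_N}(z,Nt)$ are annihilated by $N^{-1}\partial_t+\frac12\partial_{zz}$. So their limit is affine in $z$, and, being bounded, is independent of $z$.

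\subsection{The Limit near the Free Boundary}
Put $q_N=v^{\pi_N}-v$. By \eqref{eq:diff} and Lemma \ref{lem:auction}, for large $N$,
\begin{gather}
\cG q_N-\frac{e^y}mv^{\pi_N}\partial_xq_N+\Big(\rho-\frac{e^y}mv_x\Big)q_N=-\rho\1_{\{w=0\}}\quad\text{between dates},\label{eq:q}\\
q_N(\cdot,t_i)=\min\{q_N(\cdot,t_i+),w(\cdot,t_i)\},\qquad 0\le Nq_N\le2\rho\Gamma v.\label{eq:qb}
\end{gather}

\begin{lemma}\label{lem:inner}
Let $(y,t)$ range over a compact subset of $\R\times[0,T)$ on which $K/\Sigma\ge2\sqrt\Gamma$. Then, uniformly,
\[
Nq_N\big(\ell(y,t)-K/\sqrt N,y,t\big)-\rho V_{\Pi_N}\big(K/\Sigma(y,t),Nt\big)\to0 .
\]
\end{lemma}

\begin{proof}
It suffices to consider a convergent sequence of points $(y^N,t^N)$. Let $\alpha$ and $\Sigma$ be the limits of $\ell_y$ and $\Sigma$ along it. Center the coordinates at the corresponding free boundary points, and dilate space by $\sqrt N$ and time by $N$. Let $\tilde q_N$ and $\tilde w_N$ denote $Nq_N/\rho$ and $Nw/\rho$ in these coordinates.

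Fix $R$. For times in $[0,R]$ and in the ball of radius $\sqrt N$, equation \eqref{eq:q} becomes
\[
\Big(\partial_t+\frac{\nu^2}2\partial_{xx}+\frac{\sigma^2}2\partial_{yy}\Big)\tilde q_N+O(N^{-1/2})\cdot\nabla\tilde q_N+O(N^{-1})\,\tilde q_N=-\1_{\{\tilde w_N=0\}}.
\]
At a date, $\tilde q_N$ is the minimum of its right limit and $\tilde w_N\wedge2\Gamma$. By the It\^o--Krylov formula, $\tilde q_N(-K,0,0)$ is therefore the value of an optimal stopping problem for the associated diffusion, with discount rate $O(N^{-1})$. The running cost is $\1_{\{\tilde w_N=0\}}$, and stopping at a date costs $\tilde w_N\wedge2\Gamma$. At time $R$, or on leaving the ball, one pays $\tilde q_N\in[0,2\Gamma]$. All costs are bounded in terms of $R$ and $\Gamma$.

By Girsanov's theorem, removing the drift changes the value by $o(1)$. The diffusion is then $(-K+\nu Z,\sigma W)$, with $Z,W$ independent standard Brownian motions, and it leaves the ball with probability $o(1)$. Lemmas \ref{lem:lip} and \ref{lem:blow} give
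\[
\tilde w_N\to\Sigma^{-2}\big((\alpha y-x)^+\big)^2\ \text{ locally uniformly},\qquad
\1_{\{\tilde w_N=0\}}\to\1_{\{x\ge\alpha y\}}\ \text{ for }x\ne\alpha y .
\]
The process $B=(K-\nu Z+\alpha\sigma W)/\Sigma$ is a standard Brownian motion started at $K/\Sigma$. The running and stopping costs thus converge to those in the definition of $V^{R,H}$, in $L^1$ and uniformly over stopping times. Hence, for some random variables $H_N\in[0,2\Gamma]$,
\[
\tilde q_N(-K,0,0)=V^{R,H_N}_{\Pi_N}(K/\Sigma,Nt^N)+o(1).
\]
Apply Lemma \ref{lem:model}(a),(b) and let $R\to\infty$.
\end{proof}

\subsection{The First-Order Expansion}
\begin{proposition}\label{prop:main}
If $|\pi_N|\le\Gamma/N$ and the sequence has effective delay $\gamma$, then
\[
N\big(p^{\pi_N}(x,s)-p(x,s)\big)\to\rho\int_0^T\gamma f\,dt .
\]
\end{proposition}

\begin{proof}
Put $D=u^{\pi_N}-u$. Then $D_x=q_N$ and $0\le ND\le2\rho\Gamma u$. For large $j$, let $\zeta_j$ be the minimum of $T-1/j$ and the exit time of $(X^*,Y)$ from $[-j,j]^2$. Choose $K$ as in Lemma \ref{lem:inner} for the set $[-j,j]\times[0,T-1/j]$, and put $\varepsilon=K/\sqrt N$.

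\textbf{Step 1.} Let $(y,t)$ lie in this set and let $x\le\ell-\varepsilon$. By Lemma \ref{lem:blow} and monotonicity in $x$, we have $Nw\ge4\rho\Gamma-o(1)$ uniformly. So by \eqref{eq:qb}, for large $N$, the function $D$ has no jumps across the dates in this region. Between dates it satisfies
\[
\cG D+\rho D=\frac{e^y}{2m}(v^{\pi_N}+v)\,q_N .
\]
The shifted path $P_t=(X_t^*-\varepsilon,Y_t,t)$ stays in this region up to $\zeta_j$. It\^o's formula gives
\begin{align*}
D(P_0)={}&\E\big[e^{\rho\zeta_j}D(P_{\zeta_j})\big]+\E\int_{(0,\zeta_j]}e^{\rho t}q_N(P_t)\,db_t^*\\
&-\E\int_0^{\zeta_j}e^{\rho t}\frac{e^{Y_t}}m\Big[\frac{v^{\pi_N}+v}2(P_t)-v(X_t^*,Y_t,t)\Big]q_N(P_t)\,dt .
\end{align*}
The last term is $o(1/N)$, since $q_N=O(1/N)$ and the bracket tends to zero uniformly. Since $0$ is a date, $q_N(\cdot,0)$ vanishes for $x\ge\ell$. Hence $D(P_0)=D(x,y,0)+O(\varepsilon/N)$ at the initial state.

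\textbf{Step 2.} After time $0$, the process $b^*$ increases only when $X^*=\ell$. By Lemma \ref{lem:inner}, $N$ times the second term equals
\[
\rho\,\E\int_{(0,\zeta_j]}e^{\rho t}V_{\Pi_N}\big(K/\Sigma(Y_t,t),Nt\big)\,db_t^*+o(1).
\]
Divide the range of $\Sigma$ into finitely many short intervals $J$, and replace $\Sigma$ by a constant on each. By Lemma \ref{lem:model}(a), the error is small uniformly in $N$. Each measure
\[
I\mapsto\E\int_{I\cap(0,\zeta_j]}e^{\rho t}\1_{\{\Sigma(Y_t,t)\in J\}}\,db_t^*
\]
is dominated by $\mathcal E/s$, so it has an $L^1$ density by Theorem \ref{thm:control}. Weak-$*$ convergence now shows that $N$ times the second term tends to $\rho\,\E\int_{(0,\zeta_j]}e^{\rho t}\gamma(t)\,db^*_t$.

\textbf{Step 3.} We have shown that
\[
\limsup_{N\to\infty}\Big|ND(x,y,0)-\rho\,\E\int_{(0,\zeta_j]}e^{\rho t}\gamma\,db_t^*\Big|\le2\rho\Gamma e^{\rho T}\,\E\,u(X^*_{\zeta_j},Y_{\zeta_j},\zeta_j).
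\]
As $j\to\infty$, dominated convergence shows that the last expectation tends to $\E(X_T^*)^+$. This is zero by Theorem \ref{thm:control}. Multiplying by $s$ completes the proof.
\end{proof}

\begin{theorem}[The quarter-period rule]\label{thm:quarter}
Fix $x\in\R$ and $s>0$. Let $\lambda$ be a continuous positive probability density on $[0,T]$, and define $\pi_N$ by $\int_0^{t_i}\lambda\,dt=i/N$. Then
\[
\lim_{N\to\infty}N\big(p^{\pi_N}(x,s)-p(x,s)\big)=\frac{\mu-r}4\int_0^T\frac{f(t)}{\lambda(t)}\,dt .
\]
In particular, for evenly spaced dates with period $h=T/N$,
\[
p^{\pi_N}(x,s)-p(x,s)=\frac{(\mu-r)h}4\,s\Big[\partial_sp(x,s)-\big(x-\ell(\log s,0)\big)^+\Big]+o(h).
\]
If also $x\le\ell(\log s,0)$, then $p^{\pi_N}(x,s)=p\big(x,se^{(\mu-r)h/4}\big)+o(h)$.
\end{theorem}

\begin{proof}
Take $\Gamma=1/\min\lambda$, and fix $t\in(0,T)$ and $z\ge2\sqrt\Gamma$. Every subsequence has a further subsequence along which $\Pi_N-Nt$ converges, date by date, to a translate $\Pi$ of $\lambda(t)^{-1}\Z$. If neither $\theta$ nor $\theta+R$ belongs to $\Pi$, the costs defining $V^{R,0}$ converge uniformly over stopping rules. Hence
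\[
V^{R,0}_{\Pi_N}(z,Nt+\theta)\to V_\Pi^{R,0}(z,\theta).
\]
Letting $R\to\infty$ and $\theta\to0$, and using Lemma \ref{lem:model}(a),(b), we get $V_{\Pi_N}(z,Nt)\to V_\Pi(z,0)$.

By Lemmas \ref{lem:model}(c) and \ref{lem:quarter}, $V_\Pi(z,0)\to1/(4\lambda(t))$ as $z\to\infty$, uniformly in $t$ and in the translation. An effective delay does not depend on $z$, so the only possible one is $1/(4\lambda)$. Proposition \ref{prop:main} gives the first formula, and the others follow from \eqref{eq:envelope}.
\end{proof}

\begin{remark}
The company could keep the strategy $(a^*,b^*)$ and postpone each purchase to the next date. With $g(t)$ the time to that date, this loses $\int_0^T(e^{\rho g}-1)f\,dt\sim\frac\rho{2N}\int_0^Tf/\lambda\,dt$. For the calendars of Theorem \ref{thm:quarter}, adapting the strategy thus recovers asymptotically exactly half of that loss.
\end{remark}

\section{Optimal Calendars}\label{sec:opt}
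We now allow arbitrary calendars, including irregular ones and ones that depend on the initial state.

\begin{theorem}[The square-root law]\label{thm:opt}
Fix $x\in\R$ and $s>0$. Let $p_N$ be the infimum of $p^\pi(x,s)$ over all calendars with at most $N$ periods. Then
\begin{equation}\label{eq:opt}
\lim_{N\to\infty}N\big(p_N-p(x,s)\big)=\kappa(\mu-r)\Big(\int_0^T\sqrt{f}\,dt\Big)^2\in(0,\infty),
\end{equation}
where $\kappa\in[1/6,1/4]$ is defined in \eqref{eq:kappa}. If calendars $\pi_N$ with at most $N$ periods satisfy $p^{\pi_N}(x,s)=p_N+o(1/N)$, then
\[
\frac1N\sum_{t\in\pi_N}\delta_t\longrightarrow\frac{\sqrt{f(t)}\,dt}{\int_0^T\sqrt f}\qquad\text{weakly}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: the lower bound.} Let $\pi_N$ have at most $N$ periods. Pass to a subsequence along which $N^{-1}\sum_{t\in\pi_N}\delta_t$ converges weakly to a measure $\Xi$. Its mass is at most $1$. Let $\lambda$ be the density of its absolutely continuous part.

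Fix $\delta>0$, and add to $\pi_N$ the points of $(\delta N)^{-1}\Z\cap[0,T]$. This can only lower the cost. The new calendars satisfy the assumption of Section \ref{sec:cost} with $\Gamma=1/\delta$. Let $\Pi_N$ be their rescaled versions. Along a further subsequence they have an effective delay $\gamma$.

Let $I=[\theta_1,\theta_2]\subset(0,T)$. Extend $(\Pi_N\cap NI)\cup\{N\theta_1\}$ with period $N|I|$ to a set $\Pi_N'$. It has gaps at most $\Gamma$, and its number of dates per period satisfies
\[
n_N\le N\big(\Xi(I)+\delta|I|\big)+o(N).
\]
By \eqref{eq:kappa}, $c(\Pi_N')\ge\kappa N|I|/n_N$. By Lemma \ref{lem:model}(b),(c), the mean of $V_{\Pi_N}(2\sqrt\Gamma,\cdot)$ over $NI$ differs from $c(\Pi_N')$ by at most $\omega(R)+O(R/N)$. Letting $N\to\infty$ and then $R\to\infty$, we obtain
\[
\frac1{|I|}\int_I\gamma\,dt\ge\frac{\kappa}{\Xi(I)/|I|+\delta}.
\]
The Lebesgue differentiation theorem gives $\gamma\ge\kappa/(\lambda+\delta)$ a.e.

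This argument applies to every further subsequence. Hence Proposition \ref{prop:main}, the limit $\delta\to0$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lower}
\liminf N(p^{\pi_N}-p)\ge\kappa\rho\int_{\{f>0\}}\frac f\lambda\,dt\ge\kappa\rho\Big(\int_0^T\sqrt f\,dt\Big)^2 .
\end{equation}

\textbf{Step 2: the upper bound.} Fix $\delta>0$, and choose a periodic set $\Pi$ with mean gap $1$ and $c(\Pi)\le\kappa+\delta$. Let $\lambda$ be a positive step function with $\int_0^T\lambda<1$. On each step use the dates of $(N\lambda)^{-1}\Pi$, and add the endpoints of the steps. For large $N$ this calendar has at most $N$ periods. By Lemma \ref{lem:model}(b),(c), its effective delay is $c(\Pi)/\lambda$. Proposition \ref{prop:main} gives
\[
\limsup N(p_N-p)\le(\kappa+\delta)\rho\int_0^T\frac f\lambda\,dt .
\]
Take $\lambda$ proportional to $\sqrt{g+\delta}$, with integral $1-\delta$, where the nonnegative step functions $g$ tend to $f$ in $L^1$ and a.e. Letting $g\to f$ and then $\delta\to0$ proves \eqref{eq:opt}. The limit is positive and finite by Theorem \ref{thm:control}.

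\textbf{Step 3: the distribution of the dates.} If $p^{\pi_N}=p_N+o(1/N)$, both inequalities in \eqref{eq:lower} are equalities for every limit $\Xi$. This forces $\int_0^T\lambda=1$, with $\lambda$ proportional to $\sqrt f$. Thus $\Xi$ has no singular part and is the stated measure.
\end{proof}

\begin{remark}
The approximation in Step 2 also works with continuous $g$. So the calendars of Theorem \ref{thm:quarter} come arbitrarily close to the limit \eqref{eq:opt} with $1/4$ in place of $\kappa$. By Lemma \ref{lem:kappa}, this is at most $3/2$ times the optimum over all calendars.
\end{remark}

\begin{remark}
If $x<\ell(\log s,0)$, evenly spaced dates are not asymptotically optimal. Indeed, a purchase before time $\delta$ requires $Y$ or $Z$ to move a fixed distance, which has probability $O(e^{-c/\delta})$. Since $b_T^*$ is square integrable, $\int_0^\delta f\,dt=o(\delta)$. Hence $f$ is not constant, and Theorem \ref{thm:opt} applies.
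\end{remark}

\section{Concluding remarks}
We have compared continuous purchasing of carbon allowances with purchasing on a fixed calendar, for a price-taking company with $\mu>r$. To first order, the loss depends on the model only through $\mu-r$ and the spending rate $f$ of the continuous problem. Evenly spaced auctions act as a surcharge of $(\mu-r)h/4$ on all purchases after time zero. An asymptotically optimal calendar must distribute its dates in proportion to $\sqrt f$.

One point is left open. We expect that $\kappa=1/4$, which would mean that no irregular local pattern of dates improves on locally even spacing. We have proved only $1/6\le\kappa\le1/4$. Neither the quarter-period rule nor the square-root distribution of the dates depends on the value of $\kappa$.

\begin{thebibliography}{99}
\bibitem{Ca} L.~A. Caffarelli, \emph{The obstacle problem revisited}, J. Fourier Anal. Appl., 4 (1998).
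\bibitem{CDHL} X.~Chen, Y.~Dong, W.~Huang, and J.~Liang, \emph{Optimal carbon emission control with allowances purchasing}, arXiv:2407.08477, 2024.
\bibitem{Ch} H.~Chernoff, \emph{Sequential tests for the mean of a normal distribution IV (discrete case)}, Ann. Math. Statist., 36 (1965).
\bibitem{DW} P.~Dupuis and H.~Wang, \emph{On the convergence from discrete to continuous time in an optimal stopping problem}, Ann. Appl. Probab., 15 (2005), pp.~1339--1366.
\bibitem{EFW} S.~Eberle, A.~Figalli, and G.~S. Weiss, \emph{Complete classification of global solutions to the obstacle problem}, Ann. of Math., 201 (2025).
\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.
\bibitem{Ho} S.~Howison, \emph{A matched asymptotic expansions approach to continuity corrections for discretely sampled options. Part 2: Bermudan options}, Appl. Math. Finance, 14 (2007).
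\bibitem{HLD} W.~Huang, J.~Liang, and Y.~Dong, \emph{Optimal stochastic control problem for a carbon emission reduction process}, SIAM J. Appl. Math., 83 (2023).
\bibitem{JPR} E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger, \emph{Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems}, Electron. Commun. Probab., 24 (2019), no.~59.
\bibitem{KRS} J.~Keppo, A.~M. Reppen, and H.~M. Soner, \emph{Discrete dividend payments in continuous time}, Math. Oper. Res., 46 (2021).
\bibitem{LM} J.~L. Lewis and M.~A.~M. Murray, \emph{The method of layer potentials for the heat equation in time-varying domains}, Mem. Amer. Math. Soc., 114 (1995), no.~545.
\bibitem{PSU} A.~Petrosyan, H.~Shahgholian, and N.~Uraltseva, \emph{Regularity of Free Boundaries in Obstacle-Type Problems}, Amer. Math. Soc., 2012.
\bibitem{Sa} M.~Sakai, \emph{Null quadrature domains}, J. Analyse Math., 40 (1981).
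\bibitem{Si} D.~Siegmund, \emph{Corrected diffusion approximations in certain random walk problems}, Adv. in Appl. Probab., 11 (1979).
\bibitem{Wa} H.~Wang, \emph{Some control problems with random intervention times}, Adv. in Appl. Probab., 33 (2001).
\end{thebibliography}

\end{document}
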